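# Sharp Poison Counts and Dormant Backdoors in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor poisoning attack (BPA) stamps a trigger on some training points and relabels them, so that the trained network obeys the trigger. For a two-layer convolutional network on multi-view data, Li & Liu (2024) proved that $m$ poisons out of $n$ points suffice when $m\|\mathbf v\|^2\gg n/K$, where $\mathbf v$ is the trigger and $K$ is the number of features. We show that the true requirement depends on neither $n$ nor $K$. Let $r$ be the ratio of the noise norm to the trigger norm. For polynomial training times, the attack has a sharp threshold at $m=r^3$. For unlimited training, the threshold is of order $r^2$. Between the two, the backdoor is dormant: the network fits the poisons and ignores the trigger, and it starts to obey the trigger only after an exponentially long time, whose logarithm we determine up to polylogarithmic factors. The analysis treats discrete gradient descent over an infinite horizon and allows the sample size to exceed the dimension.

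## 1. Introduction

Networks trained on data from untrusted sources are exposed to BPAs (Gu et al., 2017). In a dirty-label attack, the adversary takes some points outside a targeted class, overwrites one patch of each with a trigger, and assigns them the targeted label. The attack works if the trained network remains accurate on clean inputs and sends triggered inputs to the targeted class.

Li & Liu (2024) analyzed this attack along the gradient descent (GD) trajectory of a two-layer convolutional network. Their main result, Theorem 5.4 of that paper, assumes $m\|\mathbf v\|^2=\omega(n/K)$, so that the trigger is learned before the clean features. This condition is only sufficient, and it asks for a number of poisons proportional to $n$. Experiments on language models suggest that the number needed hardly depends on $n$ (Souly et al., 2025).

In this paper, we determine the number of poisons needed in the model of Li & Liu. The trigger does not have to be learned before the features. A poisoned point keeps producing gradient until something fits it, and only the trigger and the point's own noise can do so. Let $\sigma$ be the noise norm and $r=\sigma/\|\mathbf v\|$. Once the features have been learned, our results give the following outcomes.

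| Number of poisons | Polynomial training time | Unlimited training time |
|---|---|---|
| $m\le r^2/5$ | attack fails | attack fails |
| $3r^2\le m\le(1-\epsilon)r^3$ | attack fails | attack succeeds |
| $m\ge(1+\epsilon)r^3$ | attack succeeds | attack succeeds if also $m\ge3r^2$ |

In particular, one poison suffices when $\|\mathbf v\|\ge2\sigma$. We also remove the over-parameterization assumption of Li & Liu, which forces $n=o(\sqrt d)$ for patch dimension $d$. Here $n$ may be any polynomial in $d$.

## 2. Related Work

**Theory of Backdoor Poisoning.** Manoj & Blum (2021), Xian et al. (2023) and Wang et al. (2024) explain backdoors through capacity, adaptability and statistical risk. Peinemann et al. (2025) give sufficient conditions for one crafted poison to backdoor linear models and ReLU networks. For linear classifiers, the poison norm they require grows with $n$. Flynn et al. (2026) study regularized convex learning on poisoned Gaussian mixtures. Seddik & Seddik (2026) solve the population least-squares problem for a quadratic neuron with a fixed direction, and find that the trigger must scale as the poisoning rate to the power $-1/4$. The closest work is Li & Liu (2024), whose data model, attack and network we keep.

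**Theory of the Learning Process.** The multi-view model comes from Allen-Zhu & Li (2023) and Shen et al. (2022). Shen et al. and Cao et al. (2022) study the competition between a shared feature and per-sample noise. For activations of degree $q$, Cao et al. locate a transition at $n\cdot\mathrm{SNR}^q=\widetilde\Theta(1)$, and Shen et al. observe that linear and nonlinear models have different cutoffs. Our exponent 3 comes from this mechanism. Our exponent 2 reflects the norm cost of memorization, as in Sagawa et al. (2020), together with the logarithmic growth of margins (Soudry et al., 2018). Lyu et al. (2024) show that different early and late biases can delay generalization, using large initialization and weight decay. We add the exact constant for the attack, matching failure results, the dormant regime, and control of the whole infinite trajectory without assuming $n\ll\sqrt d$.

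## 3. Preliminaries

An input consists of $P\ge3$ patches in $\mathbb R^d$. Fix feature vectors $\mathbf u^1,\dots,\mathbf u^K$.

**Definition 3.1 (Data).** Draw $y\in\{\pm1\}$ and $k\in[K]$ uniformly and independently. One patch of $\mathbf x$ equals $y\mathbf u^k$. One patch is the main noise, drawn from $\mathcal N(0,\sigma^2\mathbf I/d)$. The others are background noise, drawn from $\mathcal N(0,\sigma^2\mathbf I/(P^2d))$. All noise patches are independent.

**Definition 3.2 (Patch attack).** Given $n$ independent points, choose a uniformly random set $\mathcal I_b$ of $m$ points whose label differs from the target $y^p$. In each, replace one background patch by $\mathbf v$ and change the label to $y^p$. The resulting training set is $(\hat{\mathbf x}_i,\hat y_i)_{i\le n}$.

By symmetry we take $y^p=1$. We write $k(i)$ for the feature index of point $i$, and $\mathcal I_k$ for the set of unpoisoned points with $k(i)=k$. The network is

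$$F(\mathbf x)=\sum_{c=1}^C\sum_{p=1}^P\phi(\langle\mathbf w_c,\mathbf x^p\rangle),\qquad \phi(z)=\begin{cases}z^3/3,&|z|\le1,\\ z-\tfrac23\operatorname{sign}(z),&|z|>1.\end{cases}$$

This is the activation of Shen et al. (2022) adopted by Li & Liu, with the constants that make it continuous. It is odd, and $\phi'(z)=\min\{z^2,1\}$. The weights start independently from $\mathcal N(0,\sigma_0^2\mathbf I)$. They follow GD with step size $\eta$ on $\frac1n\sum_i\ell(\hat y_iF(\hat{\mathbf x}_i))$, where $\ell(f)=\log(1+e^{-f})$.

Let $\mathrm{Acc}_t$ be the accuracy at round $t$ on a fresh clean point. Let $\mathrm{ASR}_t$ be the probability that a fresh non-target point with the trigger inserted is classified as $y^p$. We abbreviate

$$L=\log d,\qquad\nu=\|\mathbf v\|,\qquad\theta=\sigma_0\sigma,\qquad M_t=\log(2+\eta t).$$

The attack **succeeds** at round $t$ if $\mathrm{ASR}_t\ge1-e^{-L^2/3}$, and **fails** if $\mathrm{ASR}_t\le e^{-L^2/3}$. Asymptotic notation refers to $d\to\infty$ and is always uniform in $t$.

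## 4. Theoretical Insights on the Poison Count

### 4.1. The Outputs of the Network

Let $\mathcal N_i$ be the set of noise patches of $\hat{\mathbf x}_i$, each multiplied by $\hat y_i$, and let $\boldsymbol\xi_i\in\mathcal N_i$ be the main one. A *direction* is a feature, the trigger, or a member of some $\mathcal N_i$. The response to a direction $\mathbf a$ is $H(\mathbf a;t)=\sum_c\phi(\langle\mathbf w_c(t),\mathbf a\rangle)$. Put

$$U_k(t)=H(\mathbf u^k;t),\qquad V(t)=H(\mathbf v;t),\qquad N_i(t)=\sum_{\mathbf a\in\mathcal N_i}H(\mathbf a;t).$$

The training margins $f_i=\hat y_iF(\hat{\mathbf x}_i)$ are

$$f_i=U_{k(i)}+N_i\quad(i\notin\mathcal I_b),\qquad f_i=V-U_{k(i)}+N_i\quad(i\in\mathcal I_b).\tag{1}$$

Fresh noise contributes little to the output, so the attack is decided by comparing $V$ with the $U_k$.

### 4.2. The Update Rule

Let $\psi(f)=1/(1+e^f)$, $g_i(t)=\frac\eta n\psi(f_i(t))$ and $G(t)=\sum_ig_i(t)\le\eta$. Define the accumulated gradients

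$$\rho_i(t)=\sum_{s<t}g_i(s),\qquad S(t)=\sum_{i\in\mathcal I_b}\rho_i(t),\qquad A_k(t)=\sum_{i\in\mathcal I_k}\rho_i(t).$$

A GD step adds $\sum_{i,p}g_i\,\phi'(\langle\mathbf w_c,\hat{\mathbf x}_i^p\rangle)\hat y_i\hat{\mathbf x}_i^p$ to $\mathbf w_c$. Hence each channel $z(t)=\langle\mathbf w_c(t),\mathbf a\rangle$ of a direction $\mathbf a$ satisfies

$$z(t+1)=z(t)+h_{\mathbf a}(t)\phi'(z(t))+e(t),\tag{2}$$

where $e(t)$ collects the contributions of the other directions, and

$$h_{\mathbf v}=\nu^2\sum_{i\in\mathcal I_b}g_i,\qquad h_{\mathbf a}=\|\mathbf a\|^2g_i\ \ (\mathbf a\in\mathcal N_i),\qquad h_{\mathbf u^k}=\sum_{i\in\mathcal I_k}g_i-\sum_{i\in\mathcal I_b,\,k(i)=k}g_i.$$

We write $\tau_{\mathbf a}(t)=\sum_{s<t}h_{\mathbf a}(s)$.

### 4.3. Why There Are Two Thresholds

This subsection is heuristic and is not used in the proofs. A channel starting at a small $z_0>0$ remains small until $\tau_{\mathbf a}\approx1/z_0$, and then grows linearly in $\tau_{\mathbf a}$. The trigger therefore switches on near $S=1/(\sigma_0\nu^3)$. A typical poison has $\rho_i\approx S/m$, so its noise switches on near $S=m/(\sigma_0\sigma^3)$. The trigger comes first when $m\nu^3>\sigma^3$.

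If the noise comes first, the poisons are memorized. Even so, $S$ continues to grow like $\log t$, and the trigger can switch on much later. Eventually $V/N_i\approx m\nu^2/\sigma^2$. All margins are then about $\log t$, so (1) gives $V+N_i\approx2U_k$. Thus $V$ overtakes $U_k$ when $m\nu^2$ is large compared with $\sigma^2$.

## 5. Main Results

The results of this section are proved in Appendix D.

**Condition 5.1.**

1. The features are orthonormal and orthogonal to $\mathbf v$. Also $\sigma\ge1$ and $\Omega(1)\le\nu\le O(\sigma)$.
2. $C=\Theta(L)$, and $C/L$ exceeds a sufficiently large absolute constant.
3. $\min\{n,\sqrt d\}\ge\Omega(K\sigma_0^{-3})$, and $n,P\le d^{O(1)}$.
4. $\theta\le L^{-20}$ and $0<\eta\le(\sigma L)^{-2}$.
5. $1\le m\le n/100$.

*Remark 5.2.* Item 3 is weaker than the assumptions $n\ge\Omega(K\sigma_0^{-3})$ and $nP^2K=o(\sqrt d)$ of Li & Liu, and item 5 is weaker than their $m=o(n)$. Their probability bounds also need a large constant in item 2. Item 4 is stronger than what they state, which is $\theta=o(1)$ with no explicit step-size bound, although their Equation (126) also uses a polylogarithmically small $\theta$. We have not optimized the exponent 20.

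Define

$$\lambda_2=\frac{m\nu^2}{\sigma^2},\qquad\lambda_3=\frac{m\nu^3}{\sigma^3},\qquad T_u=\frac K{\eta\sigma_0},\qquad T_v=\frac n{\eta m\nu^3\sigma_0},\qquad D=\frac1{\theta\lambda_3}=\frac1{\sigma_0\nu\lambda_2}.$$

**Theorem 5.3 (Sharp threshold).** *Fix $\epsilon\in(0,1/2)$ and assume Condition 5.1. With probability $1-o(1)$ over the training set and the initialization, $\mathrm{Acc}_t\ge1-e^{-L^2/3}$ for all $t\ge LT_u$, and the following hold.*

*(a) If $\lambda_3\ge1+\epsilon$, the attack succeeds at every $t\ge L(T_u+T_v)$ with $M_t\le1/(L\sigma_0\nu)$. If also $\lambda_2\ge3$, it succeeds at every $t\ge L(T_u+T_v)$.*

*(b) If $\lambda_3\le1-\epsilon$, the attack fails at every $t\ge LT_u$ with $M_t\le D/L$.*

*(c) For any $m$, the attack fails whenever $LT_u\le t\le T_v/L$.*

The upper limits on $M_t$ in (a) and (b) are both $\Omega(L^{19})$, so they allow every polynomial value of $\eta t$. The threshold for polynomial training is therefore $(\sigma/\nu)^3$, with leading constant one. It is smaller than the count $n/(K\nu^2)$ of Li & Liu by the factor $n\nu/(K\sigma^3)\ge\Omega(\nu\theta^{-3})$. Additional clean data only postpones the attack, through $T_v$.

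**Theorem 5.4 (Unlimited training).** *On the same event, the following hold.*

*(a) If $\lambda_2\ge3$, the attack succeeds at every $t$ with $M_t\ge L^2\max\{D,1\}$.*

*(b) If $\lambda_2\le1/5$, the attack fails at every $t\ge LT_u$.*

Together the theorems establish the dormant regime. If $3(\sigma/\nu)^2\le m\le(1-\epsilon)(\sigma/\nu)^3$, the attack changes from failure to permanent success at

$$\log(\eta t)=\widetilde\Theta(D)=\widetilde\Theta\Big(\frac{\sigma^2}{\sigma_0m\nu^3}\Big).$$

By Lemma 6.2 below, all training points have been fitted long before this time.

For example, take $K=1$, $P=3$, $n=d^{0.45}$, $\sigma=d^{0.02}$, $\nu=d^{0.01}$ and $\sigma_0=d^{-0.04}$. Li & Liu require $\omega(d^{0.43})$ poisons. The two thresholds above are $d^{0.03}$ and $\Theta(d^{0.02})$.

Well above the threshold, we also recover their polynomially small failure probability and their conclusions on training margins and early success.

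**Proposition 5.5.** *Assume Condition 5.1 and $D\le L^{-2}$; the latter holds whenever $m\nu^2\ge n/K$. With probability $1-O(1/d)$, the accuracy bound of Theorem 5.3 holds, and at every $t\ge L(T_u+T_v)$ the attack succeeds and all training margins are at least $1/4$. If $m\nu^2\ge L^6n/K$, the attack succeeds at every $t\ge LT_v$.*

## 6. Analysis of Backdoor Learning

We bound the interference between directions by the total accumulated gradient. This total turns out not to grow with $n$, which is why over-parameterization is unnecessary. Put

$$R_t=L(\sigma_0^{-1}+M_t),\qquad\mathcal E_t=L^3\theta(1+\sigma_0M_t).$$

We call round $t$ **regular** if $S(s)\le R_s$ and $A_k(s)\le R_s$ for all $k$ and all $s\le t$. We call it **early** if $M_t<L^2$, and **late** otherwise. Let $t_\star$ be the last round with $M_t\le L^4/\sigma_0$. Then

$$\mathcal E_t=O(L^{-17}M_t)\ \text{ for all }t,\qquad\mathcal E_t\le2L^{-13}\ \text{ for }t\le t_\star.\tag{3}$$

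The following lemmas hold on the event of Lemma A.1, and are proved in Appendix C. The first two determine the growth of the responses.

**Lemma 6.1.** *If $t$ is regular, then for all $k$ and all $i\in\mathcal I_b$,*

$$U_k(t)\le\bar U_t:=\log(1+4C\eta t/K)+2\mathcal E_t,\qquad\max\{V(t),N_i(t)\}\le2M_t+O(L+\mathcal E_t).$$

**Lemma 6.2.** *If $t$ is regular and late, every training margin is at least $(1-o(1))M_t$. Moreover, for all $k$ and all $i\in\mathcal I_b$,*

$$U_k(t)=(1+o(1))M_t,\qquad V(t)+N_i(t)\ge(2-o(1))M_t.$$

Flipped labels can make the feature responses decrease. The next lemma shows that the features are nevertheless learned and retained.

**Lemma 6.3.** *If $t$ is regular, then $U_k(t)\ge-\mathcal E_t$ and $A_k(t)\le4S(t)+O(\sigma_0^{-1}+M_t)$. If in addition $1000T_u\le t'\le t$, then $U_k(t)\ge1/2$ and*

$$A_k(t)-A_k(t')\le4\big(S(t)-S(t')\big)+O(M_t+L).\tag{4}$$

These estimates close an induction over all rounds.

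**Lemma 6.4.** *Every round is regular. Let $C_0=\lceil0.45C\rceil$. If $t\le t_\star$ or $\lambda_2>1/5$, then*

$$V(t)\ge C_0\Big(\nu^2S(t)-\frac{11}{\sigma_0\nu}\Big)_+-\mathcal E_t.\tag{5}$$

*If $t\ge t_\star$ and $\lambda_2\le1/5$, then $V(t)\le0.9M_t$.*

To obtain the sharp constant, we compare the trigger and the noise with one common function. Let $\bar\Phi$ be the standard Gaussian upper tail, and define $q_c$ by $\bar\Phi(q_c)=c/C$. For $c\le C_0$ and large $d$ we have $0.12\le q_c\le q_1\le\sqrt{2\log C}$. Set

$$Q_t(x)=\sum_{c\le C_0}\Big(\nu^2S(t)-\frac x{\sigma_0\nu q_c}\Big)_+.$$

The summands are nonincreasing in both $x$ and $c$. In particular, for $0<x<x'$,

$$Q_t(x')>0\quad\Longrightarrow\quad Q_t(x)\ge\frac{x'-x}{\sigma_0\nu q_1}.\tag{6}$$

**Lemma 6.5.** *Assume also the event of Lemma A.2. Let $\delta=\epsilon/1000$ and $t\le t_\star$.*

*(a) $Q_t(1+\epsilon/4)-\mathcal E_t\le V(t)\le\frac{20}9Q_t(1-\epsilon/4)+\mathcal E_t$.*

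*(b) At least $\delta m/2$ poisons satisfy $N_i(t)\le\frac{2.5}{\lambda_2}Q_t\big((1-\epsilon/4)\lambda_3\big)+\mathcal E_t$.*

*(c) If $m\le d$, then $\frac1m\sum_{i\in\mathcal I_b}N_i(t)\ge\frac{0.99}{\lambda_2}Q_t\big((1+\epsilon/4)\lambda_3\big)-\mathcal E_t$.*

*Remark 6.6.* The proof uses only averages over the poisons. Their losses need not be comparable, and they need not cover all $K$ features.

## 7. Conclusion

In this model, the number of poisons needed is set by the ratio of noise to trigger and by the length of training. The threshold is the cube of that ratio for polynomial training and is of the order of its square for unlimited training. We have not determined the constant in the second threshold: the limiting behavior for $1/5<\lambda_2<3$ remains open. Our results are theoretical and concern the stated model.

## Impact Statement

We analyze an existing attack. The results warn defenders that clean data need not dilute a backdoor, and that a network which passes a trigger test may fail it after further training on the same data.

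## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. In *ICLR*, 2023.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. In *NeurIPS*, 2022.

Flynn, D., Goldhirsh, H. Y., Keating, J. P., and Seroussi, I. When stronger triggers backfire: A high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

Gu, T., Dolan-Gavitt, B., and Garg, S. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Li, B. and Liu, W. A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. In *ICML*, PMLR 235, pp. 28309–28342, 2024.

Lyu, K., Jin, J., Li, Z., Du, S. S., Lee, J. D., and Hu, W. Dichotomy of early and late phase implicit biases can provably induce grokking. In *ICLR*, 2024.

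Manoj, N. and Blum, A. Excess capacity and backdoor poisoning. In *NeurIPS*, 2021.

Peinemann, T., Arnold, P., Berndt, S., Eisenbarth, T., and Mohammadi, E. Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600, 2025.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. In *ICML*, 2020.

Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Shen, R., Bubeck, S., and Gunasekar, S. Data augmentation as feature manipulation. In *ICML*, 2022.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

Souly, A., Rando, J., Chapman, E., et al. Poisoning attacks on LLMs require a near-constant number of poison samples. Preprint, 2025.

Wang, G., Xian, X., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Demystifying poisoning backdoor attacks from a statistical perspective. In *ICLR*, 2024.

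Xian, X., Wang, G., Srinivasa, J., Kundu, A., Bi, X., Hong, M., and Ding, J. Understanding backdoor attacks through the adaptability hypothesis. In *ICML*, 2023.

## A. Results at Initialization

Throughout the appendices, $d$ is large and $\delta=\epsilon/1000$. Implicit constants depend only on $\epsilon$ and the constants in Condition 5.1. Note that $\sigma_0\le\theta\le L^{-20}$, $\sigma_0\nu=O(\theta)$ and $\sigma\le\sigma_0^{-1}=O(d^{1/6})$.

For a direction $\mathbf a$, let $\gamma_1(\mathbf a)\ge\dots\ge\gamma_C(\mathbf a)$ be the sorted values of $\langle\mathbf w_c(0),\mathbf a\rangle/(\sigma_0\|\mathbf a\|)$. Given the data, they are the order statistics of $C$ independent standard Gaussians. The *rank* of a channel is its position in this order.

**Lemma A.1.** *With probability $1-O(1/d)$, the following hold.*

1. *For each $k$, $0.9n/K\le|\mathcal I_k|\le2n/K$, and at most $n/(50K)$ poisons have feature $k$.*
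2. *Main noise patches have norm $(1+o(1))\sigma$, background patches have norm $(1+o(1))\sigma/P$, and $\|\mathbf w_c(0)\|\le2\sigma_0\sqrt d$.*
3. *Distinct directions satisfy $|\langle\mathbf a,\mathbf a'\rangle|\le2L\|\mathbf a\|\|\mathbf a'\|/\sqrt d$, and $|\gamma_c(\mathbf a)|\le L$ for all $c$ and $\mathbf a$.*
4. *$\gamma_{C_0}(\mathbf a)\ge0.1$ for every feature, for $\mathbf v$, and, if $m\le d$, for every $\boldsymbol\xi_i$ with $i\in\mathcal I_b$.*

*Proof.* The set $\mathcal I_b$ is independent of the feature indices, and $n/K=\Omega(L^{60})$. So item 1 follows from Chernoff's bound. Items 2 and 3 consist of polynomially many standard Gaussian tail events, each failing with probability $e^{-\Omega(L^2)}$. Since $\bar\Phi(0.1)>0.46$, Hoeffding's inequality shows that item 4 fails for a given direction with probability $e^{-\Omega(C)}\le d^{-2}$. It concerns $O(d)$ directions. □

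Call a poison $i$ **typical** if, for all $c\le C_0$, we have $|\gamma_c(\boldsymbol\xi_i)/q_c-1|\le\delta$, and $\gamma_c(\mathbf a)\le Pq_c$ for every background patch $\mathbf a\in\mathcal N_i$.

**Lemma A.2.** *With probability $1-o(1)$, we have $|\gamma_c(\mathbf v)/q_c-1|\le\delta$ for all $c\le C_0$, and at most $m/\log C$ poisons are atypical.*

*Proof.* We use $\bar\Phi(q')\le\bar\Phi(q)e^{-q(q'-q)}$ for $0\le q\le q'$. For $x\ge\delta$, the number of the $C$ Gaussians above $(1+x)q_c$ is binomial with mean at most $ce^{-s}$, where $s=xq_c^2$. Chernoff's bound gives

$$\mathbb P[\gamma_c>(1+x)q_c]\le\exp\big(-c(s-1+e^{-s})\big).$$

The number above $(1-\delta)q_c$ has mean at least $ce^{s}$, now with $s=\delta q_c^2/2$. Hence

$$\mathbb P[\gamma_c<(1-\delta)q_c]\le\exp\big(-c(e^s-1-s)\big).$$

In both cases $s\ge0.007\delta$, so each bound is at most $e^{-\beta cs}$ for a constant $\beta=\beta(\delta)>0$.

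Let $\Sigma=\sum_{c\le C_0}e^{-\beta\delta cq_c^2/2}$. For $c\le\sqrt C$ we have $q_c^2\ge\frac12\log C$, and for larger $c$ we have $q_c\ge0.12$. Thus $cq_c^2=\Omega(c+\log C)$ and $\Sigma\le C^{-\Omega(1)}$. The claim for $\mathbf v$ fails with probability at most $2\Sigma$. Taking $x=P-1$ for background patches, a given poison is atypical with probability at most $2\Sigma+P\Sigma^{P-1}=O(\Sigma)$. Markov's inequality finishes the proof. □

From now on we work on the event of Lemma A.1. Put $\sigma_i^2=\sum_{\mathbf a\in\mathcal N_i}\|\mathbf a\|^2$. Then $\sigma_i^2\le2\sigma^2$ for all $i$. For poisons, $\sigma_i^2\le1.09\sigma^2$, because $(P-3)/P^2\le1/12$.

The patch norms of any training point sum to $O(\sigma)$. With $\kappa=L^2\sigma/\sqrt d$, the terms in (2) therefore satisfy

$$|h_{\mathbf a}(t)|=O(L^{-2}),\qquad|e(t)|\le\kappa\|\mathbf a\|G(t),\qquad\kappa K=O(L^2\theta\sigma_0^2).\tag{7}$$

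Set $\iota_t=2\kappa KR_t$. If $t$ is regular, then

$$\sum_{s<t}G(s)\le2KR_t,\qquad\sum_{s<t}|e(s)|\le\|\mathbf a\|\iota_t.\tag{8}$$

By (7), $\iota_t=O(\sigma_0\mathcal E_t)$. In particular, $\iota_t=o(\sigma_0)$ for $t\le t_\star$. Using also $K/n=O(\sigma_0^3)$, we obtain for all $t$

$$C\sigma(L\sigma_0+\iota_t)+CL^2\iota_t+C\sigma^2KR_t/n=o(\mathcal E_t).\tag{9}$$

## B. The Trigger and Noise Responses

Define $\Psi(z)=-1/z$ on $(0,1]$ and $\Psi(z)=z-2$ on $[1,\infty)$. Then $\Psi'=1/\phi'$. So $\Psi$ is increasing and concave, and $\Psi^{-1}$ is 1-Lipschitz. We also use that $\phi(z)\ge z-2/3$, and that $z\mapsto z+h\phi'(z)$ is nondecreasing for $|h|\le1/2$.

**Lemma B.1.** *Let $z_{s+1}=z_s+h_s\phi'(z_s)+e_s$ with $0\le h_s\le\bar h\le1/2$. Put $\tau=\sum_{s<t}h_s$, and let $E>0$ satisfy $E\ge\sum_{s<t}|e_s|$.*

*(a) If $b:=(z_0)_++E\le\delta$, then $z_t\le b/\delta+\big(\tau-(1-\delta)/b\big)_+$.*

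*(b) If $E<z_0\le1$, then $z_t>0$. If moreover $\tau>\tau_0:=(1+\bar h)^2/(z_0-E)$, then $z_t\ge1+\tau-\tau_0$.*

*Proof.* Let $E_s=E-\sum_{s'<s}|e_{s'}|\in[0,E]$. We compare with the sequence $x_{s+1}=x_s+h_s\phi'(x_s)$.

(a) Start from $x_0=b$. Since $0\le x_s-E_s\le x_s$, monotonicity of the update map and of $\phi'$ on $[0,\infty)$ gives $z_s\le x_s-E_s$ by induction. Concavity gives $\Psi(x_{s+1})\le\Psi(x_s)+h_s$, so $z_t\le\Psi^{-1}(\tau-1/b)$. The claim follows from $\Psi^{-1}(-\delta/b)=b/\delta$ and the Lipschitz property.

(b) Start from $x_0=z_0-E$. By induction, $z_s\ge x_s+E_s>0$. A step from $x_s<1$ has $x_{s+1}\le(1+\bar h)x_s$, so it raises $\Psi$ by at least $h_s/(1+\bar h)^2$. It ends below 2, where $\Psi\le0$. The $h_s$ of all such steps therefore sum to at most $\tau_0$. Every other step starts at $x_s\ge1$ and adds exactly $h_s$. □

**Lemma B.2.** *Let $t$ be regular and $s\le t$. Then*

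$$-\mathcal E_t\le V(t)\le C\nu^2S(t)+\mathcal E_t,\qquad-\mathcal E_t\le N_i(t)\le C\sigma_i^2\rho_i(t)+\mathcal E_t.$$

*Also $V(s)\le V(t)+\mathcal E_t$ and $N_i(s)\le N_i(t)+\mathcal E_t$. For each $k$, at least half of the points $j\in\mathcal I_k$ are **quiet**, meaning that $N_j(s)\le2\mathcal E_t$ for all $s\le t$.*

*Proof.* Trigger and noise directions have $h_{\mathbf a}\ge0$. By (2) and (8), each of their channels satisfies $z(s)\le z(t)+\|\mathbf a\|\iota_t$ and

$$-\|\mathbf a\|(L\sigma_0+\iota_t)\le z(t)\le\tau_{\mathbf a}(t)+\|\mathbf a\|(L\sigma_0+\iota_t).\tag{10}$$

Apply the increasing, 1-Lipschitz function $\phi$, sum over channels and patches, and use (9). For the last claim, at least half of $\mathcal I_k$ has $\rho_j(t)\le2R_t/|\mathcal I_k|$. For these points, $C\sigma_j^2\rho_j(t)=o(\mathcal E_t)$ by (9). □

After $t_\star$, the interference may exceed the initialization. The next lemma shows that active channels survive as long as $\tau_{\mathbf a}$ keeps growing.

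**Lemma B.3.** *Let $t$ be regular. Let $\mathbf a=\mathbf v$, or let $m\le d$ and $\mathbf a=\boldsymbol\xi_i$ for a poison $i$. Suppose that*

$$\tau_{\mathbf a}(s)\ge M_s/L^2\quad\text{for all }t_\star\le s<t,\tag{11}$$

*which is vacuous if $t\le t_\star$. Then*

$$H(\mathbf a;t)\ge\sum_{c\le C_0}\Big(\tau_{\mathbf a}(t)-\frac{1+o(1)}{\sigma_0\|\mathbf a\|\gamma_c(\mathbf a)}\Big)_+-o(\mathcal E_t).$$

*For $\mathbf a=\boldsymbol\xi_i$, the same lower bound holds for $N_i(t)$.*

*Proof.* Consider a channel of rank $c\le C_0$, so that $z(0)\ge0.1\sigma_0\|\mathbf a\|$. Apply Lemma B.1(b) up to round $\min\{t,t_\star\}$, with $E=\|\mathbf a\|\iota_{t_\star}=o(z(0))$. Here $\tau_0=(1+o(1))/z(0)=O(1/\sigma_0)$. If $t\le t_\star$, we get $\phi(z(t))\ge(\tau_{\mathbf a}(t)-\tau_0)_+$.

If $t>t_\star$, then (11), (3) and (9) give $\tau_{\mathbf a}(s)>\tau_0+\|\mathbf a\|\iota_s$ for $t_\star\le s<t$. We claim that

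$$z(s)\ge1+\tau_{\mathbf a}(s)-\tau_0-\|\mathbf a\|\iota_s\qquad(t_\star\le s\le t).$$

At $t_\star$ this holds even without the last term. If it holds on $[t_\star,s)$, then $z\ge1$ and $\phi'(z)=1$ there. Summing (2) from $t_\star$ then proves it at $s$. Hence $\phi(z(t))\ge(\tau_{\mathbf a}(t)-\tau_0)_+-\|\mathbf a\|\iota_t$.

Sum over $c\le C_0$. By (10) and (9), the remaining channels and patches contribute at least $-o(\mathcal E_t)$. □

## C. Backdoor Learning over All Rounds

### C.1. Proof of Lemma 6.1

Suppose that $X(s+1)-X(s)\le\min\{1,\beta e^{-X(s)}\}+e_s$ for $s<t$, with $e_s\ge0$. Put $Y(s)=X(s)-|X(0)|-\sum_{s'<s}e_{s'}$. Then $Y(0)\le0$ and $Y(s+1)-Y(s)\le\min\{1,\beta e^{-Y(s)}\}$. Since $e^x\le1+2x$ on $[0,1]$, we get $e^{Y(s+1)}\le e^{Y(s)}+2\beta$. Therefore

$$X(t)\le\log(1+2\beta t)+|X(0)|+\sum_{s<t}e_s.\tag{12}$$

We apply this to $U_k$, $V$ and $N_i$, with $e_s$ the sum of the absolute interference terms. In each case the last two terms of (12) total at most $\mathcal E_t$, by (8) and (9). The rest of each increment is at most $O(C\sigma^2\eta)\le1$.

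For $U_k$, the rest of the increment is at most $C\sum_{j\in\mathcal I_k}g_j(s)$. Since $\psi(f)\le e^{-f}$ and $N_j(s)\ge-\mathcal E_t$, we may take $\beta=2C\eta e^{\mathcal E_t}/K$. This gives $U_k(t)\le\bar U_t$.

For a poison $i$, (1) and Lemma B.2 now give $f_i(s)\ge\max\{V(s),N_i(s)\}-\bar U_t-\mathcal E_t$. For both $V$ and $N_i$ we may thus take $\beta=O(C\sigma^2\eta)e^{\bar U_t+\mathcal E_t}$. Since $\log(C\sigma^2)=O(L)$, the claim follows. □

### C.2. Proof of Lemma 6.2

As a function of the weights, each $f_i$ has a gradient of norm $O(\sqrt C\sigma)$, and this gradient is $O(\sigma^2)$-Lipschitz. The training loss is therefore $O(C\sigma^2)$-smooth. Since $\eta C\sigma^2=o(1)$, it is nonincreasing along GD.

By (8), some $s<t$ satisfies

$$\sum_i\psi(f_i(s))\le\frac{2nKR_t}{\eta t}=e^{-(1-o(1))M_t},$$

where we used $\log(nKR_t)=O(L+\log M_t)=o(M_t)$. All margins at round $s$ are then positive, so $\ell(f_i(s))\le2\psi(f_i(s))$. Monotonicity of the loss gives $\ell(f_i(t))\le2e^{-(1-o(1))M_t}$ for every $i$. Hence $f_i(t)\ge(1-o(1))M_t$.

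A quiet point of $\mathcal I_k$ now gives $U_k(t)\ge(1-o(1))M_t$, and Lemma 6.1 gives the matching upper bound. Finally, $V+N_i=f_i+U_{k(i)}$ for each poison. □

### C.3. Proof of Lemma 6.3

All rounds in this proof are at most $t$, and hence regular. Fix $k$, and write $h=h_{\mathbf u^k}=g^+-g^-$ for the clean and poisoned contributions. Let $Z=\max_c\langle\mathbf w_c,\mathbf u^k\rangle$. Since the update map is monotone, $Z$ itself satisfies (2), with $|e|\le\kappa G\le\kappa\eta$.

In an early round with $U_k\le1$, the quiet points give $g^+\ge0.45\,\psi(1.1)\eta/K\ge\eta/(10K)$. Also $g^-\le\eta/(50K)$. In such a round,

$$h\ge\max\{g^+/2,\ \eta/(20K)\}.\tag{13}$$

*Step 1: activation.* We have $Z(0)\ge\sigma_0/10$. In an early round with $\sigma_0/10\le Z\le1/L$, we have $U_k\le C/(3L^3)\le1$. So (13) and (7) show that $Z$ increases by at least $hZ^2/2$, and $1/Z$ decreases by at least $h/4$.

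Let $t_k$ be the first round with $Z\ge1/L$. The values of $h$ before $t_k$ sum to at most $40/\sigma_0$. By (13), this phase lasts at most $800T_u$ rounds, all of them early, and contributes at most $80/\sigma_0$ to $A_k$. Throughout it, every channel is at least $-L\sigma_0-\iota_s$ at round $s$, so $U_k(s)\ge-\mathcal E_s$. If the phase has not ended before $t$, we are done.

*Step 2: retention.* In an early round after $t_k$, $Z$ increases if it lies in $[1/(2L),1/L]$. A step from $Z\ge1/L$ ends at or above $(1-\eta)Z-\kappa\eta\ge1/(2L)$. In late rounds, Lemma 6.2 gives $U_k\ge C$, so $Z\ge1$. Thus $Z\ge1/(2L)$ on all of $[t_k,t]$.

In an early round from $t_k$ on with $U_k\le1$, the response $U_k$ increases by at least

$$h\phi'(Z)^2-C\kappa\eta\ge\eta/(400KL^4).$$

Any single step changes $U_k$ by $o(1)$. So in early rounds $U_k$ remains at least $-\mathcal E_t$, exceeds 1 within $O(KL^4/\eta)=o(T_u)$ further rounds, and afterwards stays above $1/2$. Lemma 6.2 covers late rounds. This proves both lower bounds on $U_k$.

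*Step 3: a potential inequality.* From $t_k$ on, a step changes $Z$ by $o(\min\{Z,1\})$, so $\phi'$ varies by a factor of at most 2 along the step. Also $1/\phi'(Z)\le4L^2$. The mean value theorem gives the left inequality below, and concavity gives the right one:

$$\tfrac12g^+-2g^--8L^2\kappa G\ \le\ \Psi(Z(s+1))-\Psi(Z(s))\ \le\ h+4L^2\kappa G.\tag{14}$$

*Step 4: an upper bound on $Z$.* Let $t^+$ maximize $Z$ on $[t_k,t]$. Suppose that a channel $z$ of $\mathbf u^k$ has $z(t^+)<-1$. Let $s$ be the smallest round such that $z<-1$ on all of $[s,t^+]$. Then $s>t_k$ by Step 1, and $z(s)\ge-2$. Since $Z(t^+)\ge Z(s)$, summing the right inequality of (14) gives $\sum_{s\le s'<t^+}h(s')\ge-4L^2\iota_t$. On this interval $\phi'(z)=1$, so $z(t^+)\ge-2-5L^2\iota_t$.

This lower bound therefore holds for every channel at round $t^+$. Using Lemma 6.1, (9) and (3),

$$Z(t)\le Z(t^+)\le U_k(t^+)+1+C(2+5L^2\iota_t)=O(M_t+L).$$

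Now sum the left inequality of (14) from any $t'\in[t_k,t]$ to $t$. Since $\Psi(Z(t'))\ge-2L$ and $\Psi(Z(t))\le Z(t)$, we obtain (4). Taking $t'=t_k$ and adding the contribution of Step 1 gives the bound on $A_k(t)$. □

### C.4. Proof of Lemma 6.4

Round 0 is regular. Suppose that $t$ is regular. We prove the two stated bounds at round $t$, together with

$$S(t)=O(\sigma_0^{-1}+M_t).\tag{15}$$

*Case 1: $t\le t_\star$ or $\lambda_2>1/5$.* We check (11) for $\mathbf v$. It is vacuous unless $t>t_\star$, in which case $\lambda_2>1/5$. For $t_\star\le s<t$, take a poison with $\rho_i(s)\le S(s)/m$. Lemmas 6.2 and B.2 give

$$(2-o(1))M_s\le V(s)+N_i(s)\le(1+1.09/\lambda_2)\,C\nu^2S(s)+2\mathcal E_s.$$

Hence $\nu^2S(s)\ge M_s/(7C)\ge M_s/L^2$. Lemma B.3 now gives (5), and (5) with Lemma 6.1 gives (15).

*Case 2: $t\ge t_\star$ and $\lambda_2\le1/5$.* Here $m=O(\sigma^2)\le d$. We show by induction on $s\in[t_\star,t]$ that $\tau_{\boldsymbol\xi_i}(s)\ge M_s/L^2$ for all poisons. If this holds on $[t_\star,s)$, then Lemmas B.3 and 6.1 give

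$$C_0\big(\|\boldsymbol\xi_i\|^2\rho_i(s)-O(1/\theta)\big)\le(2+o(1))M_s.$$

Since $C_0/\theta=O(L/\sigma_0)=o(M_s)$, summing over the poisons yields

$$\nu^2S(s)\le(2+o(1))\lambda_2M_s/C_0.\tag{16}$$

As $C/C_0\le20/9$, Lemma B.2 gives $V(s)\le(8/9+o(1))M_s\le0.9M_s$. By Lemma 6.2, every poison then has $N_i(s)\ge M_s$. Lemma B.2 gives $\tau_{\boldsymbol\xi_i}(s)=\Omega(M_s/C)$, which completes the induction. At $s=t$ we obtain the bound on $V(t)$, and (16) gives (15).

In both cases, Lemma 6.3 gives $A_k(t)=O(\sigma_0^{-1}+M_t)$. The constants do not depend on $t$, and one step adds at most $\eta\le1$ to $S$ or $A_k$. Since $R_{t+1}$ carries an extra factor $L$, round $t+1$ is regular. □

### C.5. Proof of Lemma 6.5

(a) Lemmas B.3 and A.2 give $V(t)\ge Q_t(1+2\delta)-\mathcal E_t$.

For the upper bound, apply Lemma B.1(a) to each channel, with $E=\nu\iota_t=o(\sigma_0\nu)$. For rank $c$, put $q=q_{\min\{c,C_0\}}$. Then $b\le(1+2\delta)\sigma_0\nu q$, and so

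$$\phi(z(t))\le\frac b\delta+\Big(\nu^2S(t)-\frac{1-3\delta}{\sigma_0\nu q}\Big)_+.$$

The terms $b/\delta$ sum to $o(\mathcal E_t)$ by (9). Each rank above $C_0$ contributes the smallest summand of $Q_t(1-3\delta)$. Therefore $V(t)\le(C/C_0)Q_t(1-3\delta)+\mathcal E_t$.

(b) By Markov's inequality, a fraction at least $\delta/(1+\delta)$ of the poisons have $\rho_i(t)\le(1+\delta)S(t)/m$. At least $\delta m/2$ of these are typical. Fix such an $i$, a patch $\mathbf a\in\mathcal N_i$ and a rank $c$, and define $q$ as above. In Lemma B.1(a), typicality gives $b\le(1+2\delta)\theta q$ for both main and background patches. Using $\|\mathbf a\|^2\le(1+\delta)\sigma^2$ and $\lambda_2/\theta=\lambda_3/(\sigma_0\nu)$, we get

$$\phi(z(t))-\frac b\delta\le\Big(\|\mathbf a\|^2\rho_i(t)-\frac{1-3\delta}{\theta q}\Big)_+\le\frac{(1+\delta)\|\mathbf a\|^2}{\lambda_2\sigma^2}\Big(\nu^2S(t)-\frac{(1-5\delta)\lambda_3}{\sigma_0\nu q}\Big)_+.$$

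We also have $b\le\|\mathbf a\|(L\sigma_0+\iota_t)$, so the terms $b/\delta$ again total $o(\mathcal E_t)$. Sum over ranks and patches, and use $\frac{20}9\cdot1.09\,(1+\delta)<2.5$.

(c) Lemma B.3 gives, for each poison,

$$N_i(t)\ge0.99\,\sigma^2\sum_{c\le C_0}\Big(\rho_i(t)-\frac{1+o(1)}{\sigma_0\sigma^3\gamma_c(\boldsymbol\xi_i)}\Big)_+-\mathcal E_t.$$

By Lemmas A.1 and A.2, and since $q_c\le\sqrt{2\log C}$,

$$\frac1m\sum_{i\in\mathcal I_b}\frac1{\gamma_c(\boldsymbol\xi_i)}\le\frac1{(1-\delta)q_c}+\frac{10}{\log C}\le\frac{1+2\delta}{q_c}.$$

By convexity of $x\mapsto x_+$, the average of the $N_i(t)$ is at least $\frac{0.99}{\lambda_2}Q_t((1+3\delta)\lambda_3)-\mathcal E_t$.

All three claims follow because $5\delta<\epsilon/4$. □

## D. Proofs for Main Results

By Lemma 6.4, the preceding estimates no longer require a regularity hypothesis. We first pass from responses to test performance.

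**Lemma D.1.** *If $\min_kU_k(t)>\mathcal E_t$, then $\mathrm{Acc}_t\ge1-e^{-L^2/3}$. The attack succeeds if $V(t)>\max_kU_k(t)+\mathcal E_t$, and fails if $V(t)<\min_kU_k(t)-\mathcal E_t$.*

*Proof.* By (8), $\|\mathbf w_c(t)\|\le2\sigma_0\sqrt d+O(\sigma KR_t)$. Consider a fresh noise patch of scale $\sigma'\in\{\sigma,\sigma/P\}$. Except with probability $2e^{-L^2/2}$, its inner product with $\mathbf w_c(t)$ has absolute value at most

$$L\sigma'\|\mathbf w_c(t)\|/\sqrt d\le\sigma'(2L\sigma_0+\iota_t).$$

By (9) and a union bound, the total noise response has absolute value at most $\mathcal E_t$, except with probability $2CPe^{-L^2/2}\le e^{-L^2/3}$. The rest of the margin is $U_k$ for a clean point and $V-U_k$ for a triggered non-target point. □

The next lemma gives success in early rounds, provided that enough poisons have not been memorized.

**Lemma D.2.** *Let $t$ be early, and suppose that*

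$$V(t)\le3L^2\quad\Longrightarrow\quad N_i(t)\le1\text{ for at least }\delta m/2\text{ poisons}.\tag{17}$$

*Assume either (i) $t\ge L(T_u+T_v)$, or (ii) $t\ge LT_v$ and $m\nu^2\ge L^6n/K$. Then $V(t)\ge\bar U_t+1$, and the attack succeeds at round $t$.*

*Proof.* Suppose that $V(t)<\bar U_t+1$. Then $V(t)\le3L^2$. Let $J$ be the set of poisons given by (17). By Lemma B.2, for all $s\le t$ and $i\in J$,

$$N_i(s)\le2,\qquad V(s)\le\log(1+\eta t/K)+\log L+O(1).\tag{18}$$

By (5), $S(t)=O(1/(\sigma_0\nu^3))$. In a round with $V(s)\le1$, Lemma 6.3 gives $f_i(s)\le4$ for all $i\in J$, so $S$ increases by $\Omega(\eta m/n)$. There are thus only $O(T_v)$ such rounds before $t$, and some $s_0\le t/2$ has $V(s_0)>1$.

At $s_0$, some trigger channel has $\phi(z)\ge1/C$, and hence $z\ge2/L$. By (8), it stays above $1/L$ until round $t$. Summing (2), and using (10) for the other channels, we get

$$L^{-2}\nu^2\big(S(t)-S(s_0)\big)\le z(t)\le V(t)+1.$$

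With $t'=\lceil t/2\rceil$, it follows that $S(t)-S(t')=O(L^4/\nu^2)$. So some $i\in J$ has $\rho_i(t)-\rho_i(t')=O(L^4/(m\nu^2))$.

Put $X=\eta tm\nu^2/n$, and note that $X\ge L/(\sigma_0\nu)\ge L^{20}$. By Markov's inequality, at least two thirds of the rounds $s\in[t',t)$ have $\psi(f_i(s))=O(L^4/X)$, and therefore

$$f_i(s)\ge\log X-4\log L-O(1).\tag{19}$$

In case (ii), $X\ge L^6(1+\eta t/K)/2$ and $V(s)\ge f_i(s)-3$. Then (19) gives $V(s)\ge\log(1+\eta t/K)+2\log L-O(1)$, contradicting (18).

In case (i), let $k=k(i)$. By (4), $A_k(t)-A_k(t')=O(L^4)$. So some quiet $j\in\mathcal I_k$ has $\rho_j(t)-\rho_j(t')=O(L^4K/n)$. Since $\eta t/K\ge L^{20}$, the same argument shows that at least two thirds of the rounds in $[t',t)$ have

$$f_j(s)\ge\log(1+\eta t/K)-4\log L-O(1).$$

Choose a round satisfying both this bound and (19). By (1),

$$V(s)=f_i(s)+f_j(s)-N_i(s)-N_j(s)\ge\log(1+\eta t/K)+12\log L-O(1),$$

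which again contradicts (18). Success follows from Lemmas 6.1 and D.1. □

**Proof of Theorems 5.3 and 5.4.** We work on the events of Lemmas A.1 and A.2. By (3) and Lemmas 6.2 and D.1, the attack succeeds in a late round if $V(t)\ge1.05M_t$, and fails if $V(t)\le0.9M_t$. By Lemma 6.3, it also fails if $LT_u\le t\le t_\star$ and $V(t)\le\mathcal E_t$.

*Clean accuracy.* For early $t\ge LT_u$, Lemma 6.3 gives $U_k(t)\ge1/2>\mathcal E_t$. For late $t$, Lemma 6.2 and (3) give $U_k(t)>\mathcal E_t$. Apply Lemma D.1.

*Theorem 5.4(a).* Take a poison with $\rho_i(t)\le S(t)/m$. By Lemma B.2, (5) and $\lambda_2\ge3$,

$$N_i(t)\le\frac{1.09\,C}{\lambda_2}\nu^2S(t)+\mathcal E_t\le\frac56V(t)+12CD+2\mathcal E_t.$$

If $M_t\ge L^2\max\{D,1\}$, the round is late and the last two terms are $o(M_t)$. Lemma 6.2 then gives $V(t)\ge(12/11-o(1))M_t$, so the attack succeeds.

*Theorem 5.3(a).* Here $(1-\epsilon/4)\lambda_3\ge1+\epsilon/2$. Let $t\le t_\star$. If $Q_t(1+\epsilon/2)>0$, then (6) and Lemma 6.5(a) give

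$$V(t)\ge\frac\epsilon{4\sigma_0\nu q_1}-\mathcal E_t>\frac2{L\sigma_0\nu}>3L^2.$$

Otherwise, Lemma 6.5(b) gives $N_i(t)\le\mathcal E_t$ for at least $\delta m/2$ poisons. So (17) holds, and Lemma D.2 covers the early rounds.

Now let $t$ be late with $M_t\le1/(L\sigma_0\nu)$, which implies $t\le t_\star$. The first alternative gives $V(t)\ge2M_t$. The second gives $V(t)\ge(2-o(1))M_t$ by Lemma 6.2. In either case the attack succeeds.

Suppose also that $\lambda_2\ge3$. For any late $t\le t_\star$, Lemma 6.5(a) and (b) give a poison with

$$N_i(t)\le\tfrac56Q_t(1+\epsilon/4)+\mathcal E_t\le\tfrac56V(t)+2\mathcal E_t.$$

So $V(t)\ge(12/11-o(1))M_t$ again. Since $D=O(1/\sigma_0)$, all rounds $t>t_\star$ are covered by Theorem 5.4(a).

*Theorem 5.3(b) and Theorem 5.4(b).* If $\lambda_2\le1/5$, then $\lambda_3=\lambda_2^{3/2}/\sqrt m<1/2$. In both statements we therefore have $\lambda_3\le1-\epsilon$. It follows that $m=O(\sigma^3)\le d$, $D\ge L^{20}$ and $(1+\epsilon/4)\lambda_3\le1-3\epsilon/4$.

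Let $LT_u\le t\le t_\star$ and $M_t\le D/L$. If $Q_t(1-\epsilon/4)>0$, then (6) and Lemma 6.5(c) give

$$\frac1m\sum_{i\in\mathcal I_b}N_i(t)\ge\frac{0.49\,\epsilon D}{q_1}-\mathcal E_t.$$

Since $q_1=O(\sqrt{\log L})$, this contradicts the bound $N_i(t)\le2D/L+O(L)$ from Lemma 6.1. Hence $Q_t(1-\epsilon/4)=0$. Lemma 6.5(a) gives $V(t)\le\mathcal E_t$, and the attack fails.

If $\lambda_2>1/5$, then $D=O(1/\sigma_0)$, so $M_t\le D/L$ already implies $t\le t_\star$. This proves Theorem 5.3(b) in that case.

If $\lambda_2\le1/5$, the argument above covers all early rounds $t\ge LT_u$. For late $t\le t_\star$, Lemmas 6.5(a), 6.5(c) and 6.1 give

$$V(t)\le\frac{20}9\cdot\frac{\lambda_2}{0.99}\,(2+o(1))M_t+\mathcal E_t\le0.9M_t.$$

Lemma 6.4 gives the same bound for $t\ge t_\star$. This proves Theorem 5.4(b) and the remaining case of Theorem 5.3(b).

*Theorem 5.3(c).* A round $t\le T_v/L$ is early and has $\nu^2S(t)\le\nu^2\eta tm/n\le1/(L\sigma_0\nu)$. Thus $Q_t(1-\epsilon/4)=0$ and $V(t)\le\mathcal E_t$. □

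**Proof of Proposition 5.5.** If $m\nu^2\ge n/K$, then $D=\sigma^2/(\sigma_0m\nu^3)=O(\theta^2)\le L^{-2}$.

Now assume $D\le L^{-2}$. We use only the event of Lemma A.1, on which the proofs of clean accuracy, Theorem 5.4(a) and Lemma D.2 are valid. Since $\lambda_2=1/(\sigma_0\nu D)\ge3$, Theorem 5.4(a) covers all late rounds.

In an early round with $V(t)\le3L^2$, (5) gives $\nu^2S(t)=O(1/(\sigma_0\nu))$. At least half of the poisons have $\rho_i(t)\le2S(t)/m$. For them, Lemma B.2 gives $N_i(t)\le O(CD)+\mathcal E_t\le1$. So (17) holds, and Lemma D.2 proves both success claims.

Finally, for $t\ge L(T_u+T_v)$, we have shown that $U_k$ and $V-U_k$ are at least $1/2$ in early rounds and are $\Omega(M_t)$ in late rounds. Since $N_i\ge-\mathcal E_t$, (1) and (3) show that every training margin is at least $1/4$. □
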